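# Ranking Data with Continuous Labels: the Optimal Trade-off between Time and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *continuous ranking*, one learns a scoring function $s$ from copies of a pair $(X,Y)$, with $Y$ real-valued, so as to maximize the Kendall $\tau$ between $s(X)$ and $Y$. Efficient methods with guarantees are known for models in which the conditional laws of $Y$ can be ordered without conflict. We determine the cost of the problem when no such assumption is made. We first reduce it to binary classification. For every distribution and every VC major class, a scoring function within $\varepsilon$ of the best in the class is obtained from polynomially many observations and classification calls, with additional time $\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$. We then show that, under the exponential time hypothesis, this exponent is optimal up to logarithmic factors, even when $X$ is uniform on $[0,1]$ and the conditional law of $Y$ is Lipschitz in $X$. Consequently, over $\beta$-Hölder models in dimension $d$, the best excess risk achievable from $n$ observations in time $2^t$ is $n^{-\beta/(2\beta+d)}+1/t$, up to powers of $\log t$. In polynomial time, the optimal rate is $1/\log n$, up to powers of $\log\log n$.

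## 1 Introduction

Suppose that patients are to be sorted by their future survival time $Y$, on the basis of covariates $X$. A scoring function $s$ is judged by how often it puts two independent patients in the right order. This criterion is the Kendall $\tau$ of $(s(X),Y)$, known in survival analysis as the concordance index. For a binary label it amounts to the AUC, and the problem is then solved by estimating the regression function and sorting. Clémençon and Achab [5] formulated the problem for continuous labels and argued that it differs in nature from regression. Their theory assumes that the conditional laws of $Y$ are stochastically ordered, in which case the regression function is still optimal. They bounded the error of the empirical maximizer of $\tau$ and observed that computing it is NP-hard. They also proposed CRank, which assembles a scoring function from binary classifiers, and left its analysis open. Nowak-Vila, Elgui and Robin [17] weakened the ordering assumption. For general distributions they gave a consistent method that is computationally expensive at prediction time.

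This paper asks how accurately one can rank, with given data and given time, when no ordering is assumed. We prove matching upper and lower bounds. The upper bound is a reduction to binary classification, valid for every distribution, whose extra cost is exponential in $1/\varepsilon$ up to logarithms. The lower bound shows that this cost cannot be avoided by any learner, however it represents its output. It holds in a one-dimensional model where the statistical rate is $n^{-1/3}$. Together they give the minimax rate under a time budget. They also make the difference with regression quantitative: reaching the statistical rate requires time exponential in a power of $n$.

Section 2 sets the framework and recalls earlier work. The optimal rates are stated in Section 3. The algorithm is described in Section 4 and the hard distributions in Section 5. All proofs are given in the Appendix.

## 2 Notation and Preliminaries

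We write $\mathbb I\{\mathcal E\}$ for the indicator of an event, $[K]=\{1,\dots,K\}$, and $\operatorname{sgn}0=0$. A prime on a random variable denotes an independent copy. The value of the constant $C$ may change from line to line.

### 2.1 The probabilistic framework

The pair $(X,Y)$ has law $P$ on $\mathcal X\times\mathbb R$, and the cdf $F_Y$ is continuous. Set $\eta_y(x)=\mathbb P\{Y>y\mid X=x\}$. For measurable $s:\mathcal X\to\mathbb R$, define
$$\tau(s)=\mathbb E\big[\operatorname{sgn}(s(X)-s(X'))\operatorname{sgn}(Y-Y')\big],\qquad \tau^*=\sup_s\tau(s).$$
The criterion $d_\tau(s)$ of [5] equals $(1+\tau(s))/2$. We call $\tau^*-\tau(s)$ the *excess risk* of $s$.

For two laws on $\mathbb R$, let $\theta(\nu,\nu')=\iint\operatorname{sgn}(y-y')\,\nu(dy)\nu'(dy')$. Write $\theta(x,x')$ when $\nu$ and $\nu'$ are the conditional laws of $Y$ at $x$ and $x'$. This function is antisymmetric, and
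$$\tau(s)=\mathbb E\big[\operatorname{sgn}(s(X)-s(X'))\,\theta(X,X')\big].\tag{1}$$

### 2.2 Ranking with and without cycles

By (1), the quantity $\kappa(P)=\mathbb E|\theta(X,X')|-\tau^*$ is nonnegative. It vanishes when some scoring function agrees with the sign of $\theta$. This holds in bipartite ranking and under the assumption of [5], but not in general.

**Example 1.** Take three fair dice with faces $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$, and add uniform noise on $(0,1)$. Each die beats the next, cyclically, with probability $5/9$. If $X$ selects a die at random and $Y$ is its outcome, then $\kappa(P)>0$.

In the presence of cycles, maximizing (1) is a feedback arc set problem. For arbitrary pairwise preferences, the resulting NP-hardness was pointed out in [6] and [8]. The general approximation schemes of [2, 10] reach additive error $\varepsilon$ in time exponential in $\varepsilon^{-2}$, up to logarithms. Reductions such as [1] use a classifier of *pairs* to sort a given list, and do not return a scoring function. That dice can realize any tournament goes back to Moon and Moser [16]. Our lower bound needs a quantitative form of this fact, with margins of constant size.

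### 2.3 The computational framework

Algorithms may be randomized, and read the binary digits of real numbers on demand. Comparing two labels costs one step. A learner *runs in time $T$* if both training and the evaluation of its output at one point take at most $T$ steps.

The *exponential time hypothesis* (ETH) [14] is used in its randomized form: for some $a>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{av})$. Let $\operatorname{fas}(G)$ be the least number of arcs whose deletion makes a digraph $G$ acyclic. We need the following known consequence.

**Fact.** *Under ETH, there are constants $\Delta$, $c_0$ and $\gamma\in(0,1)$ for which the following problem has no bounded-error algorithm running in time $2^{O(m/\log^{c_0}m)}$. The input is an integer $k$ and a digraph $G$ with $m$ arcs, no isolated vertex and degrees at most $\Delta$. The task is to distinguish $\operatorname{fas}(G)\le k$ from $\operatorname{fas}(G)\ge k+\gamma m$.*

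Indeed, the sparsification lemma [14], the quasi-linear PCP theorem [7] and the linear-size reductions of [18] give this statement for vertex cover in bounded-degree graphs. Karp's reduction [15] then replaces each vertex $v$ by an arc $v^-\to v^+$, and each edge $uv$ by the arcs $u^+\to v^-$ and $v^+\to u^-$. It preserves the optimum.

## 3 Optimal rates in ranking data with continuous labels

Since $\tau$ is invariant under increasing transforms of $Y$, we measure smoothness on the scale of ranks.

**Definition 1** (Hölder model). For $d\ge1$, $\beta\in(0,1]$ and $L\ge1$, let $\mathcal P(d,\beta,L)$ be the set of laws with $\mathcal X=[0,1]^d$ such that, for all $x,x'$,
$$\int|\eta_y(x)-\eta_y(x')|\,F_Y(dy)\le L\|x-x'\|_\infty^\beta.\tag{2}$$

The left side is the Wasserstein distance between the conditional laws of $F_Y(Y)$ at $x$ and at $x'$.

**Example 2.** Condition (2) holds if every $\eta_y$ is $\beta$-Hölder with constant $L$. It also holds, for some $L$, if $Y=g(X,\xi)$ has a bounded density, $\xi$ is independent of $X$, and the maps $g(\cdot,\xi)$ are uniformly $\beta$-Hölder.

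A *time budget* is a nondecreasing integer sequence $t(n)$, computable in time polynomial in $n$, with $t(n+1)\le2t(n)$. The output of a learner given $n$ observations is denoted by $\hat s_n$. Our main result is the following.

**Theorem 1.** *Fix $d,\beta,L$ and let $\mathcal P=\mathcal P(d,\beta,L)$. There are constants $C,c$ such that the following assertions hold for every time budget with $t(n)\ge C\log n$.*

1. *Some learner running in time $2^{t(n)}$ satisfies, for all large $n$,*
$$\sup_{P\in\mathcal P}\mathbb E[\tau^*-\tau(\hat s_n)]\le C\left(n^{-\frac{\beta}{2\beta+d}}+\frac{\log^3t(n)}{t(n)}\right).$$
2. *Under ETH, every learner running in time $2^{t(n)}$ satisfies, for infinitely many $n$,*
$$\sup_{P\in\mathcal P}\mathbb E[\tau^*-\tau(\hat s_n)]\ge\frac1C\left(n^{-\frac{\beta}{2\beta+d}}+\frac1{t(n)\log^ct(n)}\right).$$
*This remains true if $X$ is required to be uniform on $[0,1]^d$.*

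Taking $t(n)$ proportional to $\log n$ shows that the optimal polynomial-time rate is $1/\log n$, up to powers of $\log\log n$, whatever $d$ and $\beta$. The statistical rate is reached when $t(n)$ is of order $n^{\beta/(2\beta+d)}$, up to logarithms, and not before. The next result shows that cycles are responsible for this gap.

**Proposition 1.** *Some polynomial-time learner satisfies, for all large $n$ and all $P\in\mathcal P(d,\beta,L)$,*
$$\mathbb E[\tau^*-\tau(\hat s_n)]\le C\log n\,\log\log n\,\Big(\kappa(P)+n^{-\frac{\beta}{2\beta+d}}\Big).$$

**Remark 1** (Comparison with the IAUC). The second criterion of [5] integrates against $F_Y(dy)$ the AUC for the label $\mathbb I\{Y>y\}$. That AUC equals
$$\frac12+\frac{\mathbb E[\operatorname{sgn}(s(X)-s(X'))(\eta_y(X)-\eta_y(X'))]}{4F_Y(y)(1-F_Y(y))}.$$
Integrating shows that the IAUC is always maximized by the regression function of $\log\frac{F_Y(Y)}{1-F_Y(Y)}$. The two criteria have common maximizers under the assumption of [5]. Without it, only the IAUC remains a regression problem.

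## 4 Continuous ranking through binary classification

Let $\mathcal C$ be a class of subsets of $\mathcal X$ with VC dimension $V$, containing $\emptyset$ and $\mathcal X$ and satisfying the usual measurability conditions. Let $\mathcal S_0$ be the associated VC major class, consisting of the functions $s$ whose level sets $\{s>u\}$ and $\{s\ge u\}$ all lie in $\mathcal C$. A *classification call* takes points $x_i$ with labels $\ell_i\in\{-1,+1\}$ and returns a set $A\in\mathcal C$ with the fewest errors, that is, a maximizer of $\sum_i\ell_i\mathbb I\{x_i\in A\}$.

### 4.1 Joint survival functions

Let $K\ge2$ be a power of two. The *array* of a random pair $(S,Z)\in[K]^2$ is $\Gamma(a,b)=\mathbb P\{S>a,Z>b\}$, for $0\le a,b<K$. It determines the Kendall $\tau$ of the pair in a stable way.

**Lemma 1.** *If two pairs have arrays $\Gamma$ and $\tilde\Gamma$, their Kendall $\tau$'s differ by at most $18\|\Gamma-\tilde\Gamma\|_\infty$.*

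An array has $K^2$ entries, but it can be described to accuracy $1/K$ with little more than $K$ bits. This is the source of the exponent $1/\varepsilon$. Entropy bounds of this kind are known (see [4]), and we need an explicit version.

**Lemma 2.** *In time $\exp(O(K\log^3K))$, one can list a set $\mathcal N$ of real $K\times K$ matrices such that every array is within $1/K$ of one of them in sup norm.*

A *kernel* $q$ assigns to each $x$ a probability $q(\cdot\mid x)$ on $[K]$. We set $\bar q_a(x)=\sum_{k>a}q(k\mid x)$, and regard maps $\mathcal X\to[K]$ as degenerate kernels. Given kernels $\pi$ and $p$, draw a score from $\pi(\cdot\mid X)$ and a label from $p(\cdot\mid X)$, independently given $X$. The resulting pair has array
$$\Gamma_{\pi,p}(a,b)=\mathbb E[\bar\pi_a(X)\bar p_b(X)],$$
and its Kendall $\tau$ is denoted by $\tau[\pi,p]$.

To *tilt* $q$ by a function $g:\mathcal X\times[K]\to[-1,1]$ is to multiply $q(k\mid x)$ by $1+g(x,k)/(2K)$ and renormalize. The next lemma is the usual multiplicative weights bound. Put $R=\lfloor4K^2\log K\rfloor+1$.

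**Lemma 3.** *Let $W\in[K]$ be jointly distributed with $X$. Starting from the uniform kernel, there cannot be $R$ successive tilts each satisfying, for the current kernel $q$,*
$$\mathbb E\,g(X,W)-\mathbb E\sum_kq(k\mid X)g(X,k)\ge1/K.$$

### 4.2 The KRank algorithm

The algorithm maintains a model $p$ of the label and ranks nearly optimally under that model. It then looks for a set on which the model is wrong, among the sets of $\mathcal C$ and the level sets of its own ranking. The model need never become accurate. It only has to give the right Kendall $\tau$ to the competitors and to the output.

This outer loop follows the simulation and outcome indistinguishability arguments of [20, 13, 12], which we apply to a pairwise criterion. The inner routine guesses the array of the best ranking and then realizes it. Guessing statistics of the solution in order to linearize a quadratic objective is the idea of [2, 10].

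> **The routine Order($p$)**
>
> 1. **Input.** A kernel $p$ that depends on $x$ only through a code $c(x)\in\{0,1\}^R$, and a confidence parameter $\delta'$.
> 2. **Sampling.** Draw a fresh sample of $X$'s. Hats refer to its empirical law.
> 3. **Matching.** For each $\Gamma\in\mathcal N$, start from the uniform kernel $\pi$ and repeat the following at most $R$ times. If some difference $\Gamma(a,b)-\hat\Gamma_{\pi,p}(a,b)$ exceeds $3/K$ in absolute value and has sign $\sigma$, tilt $\pi$ by $g(x,k)=\sigma\,\mathbb I\{k>a\}\,\bar p_b(x)$.
> 4. **Selection.** Among the final kernels, keep one, $\pi$, that maximizes $\hat\tau[\pi,p]$.
> 5. **Rounding.** Identify $\{1/K,2/K,\dots,1\}$ with $\mathbb F_2^{\log_2K}$, and draw a uniformly random affine map $U$ from $\mathbb F_2^R$ to this space. Set $s(x)=\min\{k:\pi([k]\mid x)\ge U(c(x))\}$.
> 6. **Output.** Perform step 5 independently $\lceil\log_2(3/\delta')\rceil$ times. Return the map with the largest empirical value of $\tau[s,p]$ on another fresh sample.

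**Lemma 4.** *With samples of size $CK^2(R\log K+\log(1/\delta'))$, the output satisfies $\tau[s,p]\ge\sup_\pi\tau[\pi,p]-324/K$ with probability at least $1-\delta'$. The supremum is over all kernels.*

> **The KRank algorithm**
>
> 1. **Input.** Parameters $\varepsilon,\delta$. Let $K$ be the least power of two with $K\ge440/\varepsilon$, and let $\delta'=\delta/(3R)$.
> 2. **Initialization.** Cut the real line at the empirical quantiles of orders $1/K,\dots,(K-1)/K$ of a first sample of labels. Let $Z\in[K]$ be the index of the interval containing $Y$. Let $p$ be the uniform kernel.
> 3. **Iterations.** Repeat at most $R$ times:
>    - (a) Compute $s=\mathrm{Order}(p)$. The code of $x$ records its membership in the sets used so far to tilt $p$.
>    - (b) Draw a fresh sample $(X_i,Z_i)_{i\le n_0}$. For each $0\le b<K$, give point $i$ a random label $\ell_{i,b}\in\{-1,+1\}$ with mean $\mathbb I\{Z_i>b\}-\bar p_b(X_i)$. Put $\hat r(A,b)=n_0^{-1}\sum_i\ell_{i,b}\mathbb I\{X_i\in A\}$.
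>    - (c) Maximize $|\hat r(A,b)|$ over all $b$ and all $A$ that belong to $\mathcal C$ or have the form $\{s>a\}$. This takes $2K$ classification calls, with labels $\pm\ell_{i,b}$.
>    - (d) If the maximum is at most $2/K$, stop. Otherwise tilt $p$ by $g(x,k)=\operatorname{sgn}(\hat r(A,b))\,\mathbb I\{x\in A\}\,\mathbb I\{k>b\}$, where $(A,b)$ is a maximizer.
> 4. **Output.** The last scoring function $s$.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$. For every law $P$, with probability at least $1-\delta$, KRank returns $\hat s$ such that*
$$\tau(\hat s)\ge\sup_{s\in\mathcal S_0}\tau(s)-\varepsilon.$$
*It uses $O((V\varepsilon^{-4}+\varepsilon^{-6})\log^3\frac1{\varepsilon\delta})$ observations, $O(\varepsilon^{-3}\log\frac1\varepsilon)$ classification calls, and*
$$\exp\big(O(\varepsilon^{-1}\log^3\tfrac1\varepsilon)\big)\cdot\operatorname{poly}(V,\log\tfrac1\delta)$$
*further steps, counting one step for each evaluation of a classifier. Evaluating $\hat s$ takes $\operatorname{poly}(1/\varepsilon)$ steps.*

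The exponential factor does not involve $V$ or the dimension of $\mathcal X$. As with CRank, the output is a combination of classifiers and need not belong to $\mathcal S_0$.

## 5 Hard distributions for continuous ranking

The exponential factor in Theorem 2 is needed even in a model where classification is trivial.

**Theorem 3.** *Under ETH, there is a constant $c_1$ for which no learner has the following property. Given any small enough $\varepsilon$ and as many observations as it wishes, it runs in time $\exp(\varepsilon^{-1}\log^{-c_1}(1/\varepsilon))$ and has expected excess risk at most $\varepsilon$ for every $P\in\mathcal P(1,1,1)$ with $X$ uniform.*

To obtain this exponent, a sparse digraph with $m$ arcs must be encoded so that its optimum is visible at accuracy about $1/m$. We use about $m$ dice, nearly all pairs of which are exactly tied, while the remaining pairs have a constant margin. Smoothness further requires the dice to be listed so that consecutive ones are at distance about $1/m$.

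The second requirement is met by routing the graph through a de Bruijn network, as is done for short PCPs [19], with the random intermediate addresses of [21].

**Lemma 5.** *Let $G$ be as in the Fact, and let $D=\lceil\log_2(2m)\rceil$. In expected polynomial time one can construct:*

- *a digraph $H$, obtained from $G$ by replacing each arc with a directed path of length $2D$ and adding isolated arcs;*
- *a list $e_1,\dots,e_N$ of its arcs, where $N=2^{D+1}Q$ and $Q=O(\log^2m)$ is a power of two;*
- *a position in $[2^D]$ for each of its vertices.*

*Each position carries exactly $4Q$ arc ends. The positions of the tails of $e_i$ and $e_{i+1}$ differ by at most one, and so do those of their heads.*

Call $(e,f)$ a *turn* if the head of $e$ is the tail of $f$. Split $[1,2]$ into consecutive equal *blocks* $I_1,\dots,I_{2^D}$. The first requirement is met by dice that are almost symmetric about zero.

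**Lemma 6.** *One can assign a law $\nu_e$ to each arc of $H$ so that the following hold. If the ends of $e$ have positions $j$ and $j'$, then $\nu_e$ is an equal mixture of four uniform laws, on subintervals of $I_j$, $I_{j'}$, $-I_j$ and $-I_{j'}$. The average of the $\nu_e$ is uniform on $[-2,-1]\cup[1,2]$. For all arcs $e,f$,*
$$\theta(\nu_f,\nu_e)=\tfrac18\big(\mathbb I\{(e,f)\text{ is a turn}\}-\mathbb I\{(f,e)\text{ is a turn}\}\big).\tag{3}$$

**Remark 2** (On the hypothesis). Gaps between statistical and computational rates are often derived from average-case assumptions, as in [3]. A worst-case assumption suffices here because any scoring function can be used to sort the dice.

**Remark 3** (On stronger smoothness). Taking $\lambda=\zeta/N$ in the proof of Theorem 3 makes every $\eta_y$ 1-Lipschitz, and gives $\varepsilon=m^{-3}$ up to logarithms. On this smaller class, the polynomial-time rate therefore lies between $(\log n)^{-3-o(1)}$ and $(\log n)^{-1+o(1)}$. We do not know the exact exponent there.

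## 6 Conclusion

Without an ordering assumption, continuous ranking reduces to polynomially many classification problems together with a search of size exponential in $1/\varepsilon$. Under ETH, that cost is unavoidable up to logarithmic factors in the exponent. This determines the optimal trade-off between time and accuracy over Hölder models. It remains open to find the exact power of the logarithm, and to decide whether the sample size in Theorem 2 can be lowered to the order $V/\varepsilon^2$ of empirical maximization.

## Appendix - Technical Proofs

Theorem 1 relies on Theorems 2 and 3, so it is proved after them.

### Proof of Lemma 1

For $a\in[K]$, we have $\operatorname{sgn}(S-a)=\mathbb I\{S>a\}+\mathbb I\{S>a-1\}-\mathbb I\{S>0\}$. Hence $\mathbb E[\operatorname{sgn}(S-a)\operatorname{sgn}(Z-b)]$ is a signed sum of at most nine entries of $\Gamma$. Changing the law of one of the two independent copies in the definition of $\tau$ therefore costs at most $9\|\Gamma-\tilde\Gamma\|_\infty$. Change them one after the other. ∎

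### Proof of Lemma 2

Let $l=1+\log_2K$ be the number of dyadic scales in $[K]$. For each dyadic interval $I\subset[K]$, set
$$f_I(b)=\lfloor Kl\,\mathbb P\{S\in I,Z>b\}\rfloor,\qquad0\le b\le K.$$
This integer sequence is nonincreasing and ends at zero. It is determined by the places where it drops, counted with multiplicity, and there are at most $Kl\,\mathbb P\{S\in I\}$ of them.

The intervals of each scale partition $[K]$. The whole family $(f_I)$ is thus described by a list of at most $Kl^2$ pairs $(I,b)$. There are at most $(2K^2+1)^{Kl^2}$ such lists.

Fix a partition of each set $\{a+1,\dots,K\}$ into at most $l$ dyadic intervals. The sum of $f_I(b)/(Kl)$ over these intervals is within $1/K$ of $\Gamma(a,b)$. Let $\mathcal N$ consist of the matrices obtained by this formula from all possible lists. ∎

### Proof of Lemma 3

The quantity $\mathbb E\log q(W\mid X)$ starts at $-\log K$ and is never positive. Apply $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$, to the multiplier, and $\log(1+u)\le u$ to the normalizing factor. Each tilt then increases the quantity by at least
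$$\frac1{2K}\cdot\frac1K-\frac1{4K^2}=\frac1{4K^2}.$$
So there are at most $4K^2\log K<R$ tilts. ∎

### Proof of Lemma 4

Given $p$, every kernel that can arise in step 3 is determined by at most $R$ triples $(a,b,\sigma)$. These kernels form a family of size at most $(2K^2+1)^R$ that does not depend on the sample. By Hoeffding's inequality, with probability at least $1-\delta'/3$, all of them satisfy
$$\|\hat\Gamma_{\pi,p}-\Gamma_{\pi,p}\|_\infty\le1/K.$$
We work on this event.

Let $\pi^\circ$ be any kernel, and take $\Gamma\in\mathcal N$ within $1/K$ of $\Gamma_{\pi^\circ,p}$. Each tilt made for this $\Gamma$ satisfies
$$\sigma\big(\Gamma_{\pi^\circ,p}(a,b)-\Gamma_{\pi,p}(a,b)\big)\ge1/K.$$
This is the condition of Lemma 3 with $W$ drawn from $\pi^\circ(\cdot\mid X)$. So the matching stops before $R$ tilts, at a kernel with $\|\Gamma_{\pi,p}-\Gamma_{\pi^\circ,p}\|_\infty\le5/K$. By Lemma 1, this kernel loses at most $90/K$ relative to $\pi^\circ$, and the selection loses at most $36/K$ more. Writing $\tau_p^*=\sup_{\pi^\circ}\tau[\pi^\circ,p]$, the selected kernel satisfies $\tau[\pi,p]\ge\tau_p^*-126/K$.

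Now consider the rounding. Let $\tilde\pi(\cdot\mid x)$ be the law of $s(x)$ over the choice of $U$. Its cdf is that of $\pi(\cdot\mid x)$ rounded down to a multiple of $1/K$. Hence $\tau[\tilde\pi,p]\ge\tau_p^*-144/K$.

If $c(x)\ne c(x')$, then $s(x)$ and $s(x')$ are independent. If $c(x)=c(x')$, then $\theta(p(\cdot\mid x),p(\cdot\mid x'))=0$, and the pair contributes nothing to either $\tau[s,p]$ or $\tau[\tilde\pi,p]$. Therefore $\mathbb E_U\tau[s,p]=\tau[\tilde\pi,p]$.

Since $\tau_p^*-\tau[s,p]\ge0$, Markov's inequality gives $\tau[s,p]\ge\tau_p^*-288/K$ with probability at least $1/2$. One of the repetitions achieves this except with probability $\delta'/3$. By Hoeffding's inequality and Lemma 1, the final selection loses at most $36/K$, except with probability $\delta'/3$. ∎

### Proof of Theorem 2

**Discretization.** Take a first sample of size $CK^2\log(1/\delta')$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each value of $Z$ has probability at most $2/K$, except with probability $\delta'$. Replacing $Y$ by $Z$ then changes the Kendall $\tau$ of any scoring function by at most $\mathbb P\{Z=Z'\}\le2/K$. Let $p^*$ be the conditional law of $Z$ given $X$.

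Fix $s_0\in\mathcal S_0$. Put $F(u)=\mathbb P\{s_0(X)<u\}$ and $s_1=\min\{K,1+\lfloor KF(s_0)\rfloor\}$. As $s_1$ is a nondecreasing function of $s_0$, the sets $\{s_1>a\}$ belong to $\mathcal C$. We have $\mathbb P\{F(s_0(X))<v\}\ge v$ for $v\in[0,1]$. So if $s_1(x')=j$, then
$$\mathbb P\{s_0(X)<s_0(x'),\ s_1(X)=j\}=F(s_0(x'))-\mathbb P\{s_1(X)<j\}\le\frac jK-\frac{j-1}K.$$
Thus passing from $s_0$ to $s_1$ creates new ties with probability at most $2/K$, and
$$\tau[s_1,p^*]\ge\tau(s_0)-4/K.\tag{4}$$

**Termination.** In a given round, condition on the past and on $s$, and set
$$r(A,b)=\mathbb E\big[\mathbb I\{X\in A\}(\mathbb I\{Z>b\}-\bar p_b(X))\big].$$
Take $n_0=CK^2(V+\log(K/\delta'))$. The uniform deviation bound for VC classes [11] and Hoeffding's inequality give $|\hat r-r|\le1/K$ for all pairs $(A,b)$ examined in step (c), except with probability $\delta'$. By a union bound, with probability at least $1-\delta$ the discretization succeeds, and both this estimate and the conclusion of Lemma 4 hold in every round.

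On this event, each tilt of $p$ satisfies the condition of Lemma 3 with $W=Z$. The algorithm therefore stops in step (d) within $R$ rounds. At that point $|r(A,b)|\le3/K$ for every pair examined.

**Accuracy.** For any map $f:\mathcal X\to[K]$,
$$\Gamma_{f,p^*}(a,b)-\Gamma_{f,p}(a,b)=r(\{f>a\},b).$$
Lemma 1 gives $|\tau[f,p^*]-\tau[f,p]|\le54/K$ for both $f=\hat s$ and $f=s_1$. With Lemma 4 and (4), we obtain
$$\tau(\hat s)\ge\tau[\hat s,p]-\frac{56}K\ge\tau[s_1,p]-\frac{380}K\ge\tau[s_1,p^*]-\frac{434}K\ge\tau(s_0)-\varepsilon.$$

**Resources.** There are at most $R=O(K^2\log K)$ rounds, which gives the stated numbers of observations and calls. Each round takes $|\mathcal N|\operatorname{poly}(K,V,\log(1/\delta))$ steps. To evaluate $\hat s(x)$, compute the bits of its code in order. Each bit is given by a classifier or by a level set of an earlier scoring function, which depends only on earlier bits. All kernel values are rationals with $\operatorname{poly}(K)$ bits. ∎

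### Proof of Lemma 5

The graph $G$ has at most $2m$ vertices. Give them distinct words $\omega_v\in\{0,1\}^D$. For each arc $e=(u,v)$, draw an independent uniform word $\omega_e\in\{0,1\}^D$ and form the concatenation $\omega_u\omega_e\omega_v$. Label the $2D+1$ vertices of the path replacing $e$ by the successive windows of length $D$ in this word. Label its $2D$ arcs by the successive windows of length $D+1$. The tail and head of an arc are then labelled by the prefix and suffix of the arc's label.

Fix a word $\omega\in\{0,1\}^D$ and an offset $0\le j\le2D$, and count the paths whose $j$-th vertex is labelled $\omega$. If $j\le D$, at most $2^j$ starting vertices $u$ are compatible with $\omega$, and each path from such a vertex matches with probability $2^{-j}$. The case $j\ge D$ is symmetric, using $v$. The count is therefore a sum of independent indicators with mean at most $\Delta$.

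By the Chernoff and union bounds, all these counts are $O(\log m)$ with probability at least $1/2$. Redraw until this holds. Then each word of length $D+1$ labels at most $Q=O(\log^2m)$ arcs. Add isolated arcs, with ends labelled by the same rule, until each word labels exactly $Q$ arcs. Each word of length $D$ now labels $2Q$ tails and $2Q$ heads.

Let $\mathcal G_D$ be the reflected Gray code: $\mathcal G_1=(0,1)$, and $\mathcal G_{D+1}$ is $\mathcal G_D$ prefixed by $0$, followed by the reverse of $\mathcal G_D$ prefixed by $1$. Deleting the first letters in $\mathcal G_{D+1}$ gives $\mathcal G_D$ followed by its reverse. Deleting the last letters gives, by induction, $\mathcal G_D$ with each word repeated twice in a row. So consecutive words of $\mathcal G_{D+1}$ have equal or adjacent prefixes in $\mathcal G_D$, and equal or adjacent suffixes.

List the arcs by the order of their labels in $\mathcal G_{D+1}$, and let the position of a vertex be the rank of its label in $\mathcal G_D$. ∎

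### Proof of Lemma 6

Split each block $I_j$ into $4Q$ equal slots. Give each vertex $v$ at position $j$ an interval $I(v)$ made of as many consecutive slots as its degree. These intervals tile $[1,2]$.

Let $a_1,\dots,a_r$ be the arcs entering $v$ and $b_1,\dots,b_q$ those leaving it. Assign slots to them from left to right in the following orders:
$$\text{in }I(v):\quad a_1,\dots,a_r,b_1,\dots,b_q;\qquad\quad\text{in }-I(v):\quad a_r,\dots,a_1,b_q,\dots,b_1.$$
Let $\nu_e$ be uniform on the four slots of $e$. Every slot is used once, which proves the first two assertions.

For $e=f$, both sides of (3) vanish. For $e\ne f$, the quantity $16\,\theta(\nu_f,\nu_e)$ is a sum of sixteen comparisons between slots. Group them by the end $u$ of $f$ and the end $v$ of $e$ involved. In each group, the two comparisons between slots of opposite signs cancel. If $u\ne v$, the other two cancel by symmetry. If $u=v$, they cancel when both arcs enter $v$ or both leave it. They sum to $2$ when $e$ enters and $f$ leaves, and to $-2$ in the opposite case. This gives (3). ∎

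### Proof of Theorem 3

Let $(G,k)$ be an instance of the problem in the Fact, and apply Lemmas 5 and 6. The number $T$ of turns in $H$ satisfies $m\le T=O(m\log m)$.

**Ordering the arcs.** A linear order $\prec$ on the arcs of $H$ *violates* the turn $(e,f)$ if $f\prec e$. Let $\operatorname{viol}(\prec)$ count these violations. We claim that
$$\min_\prec\operatorname{viol}(\prec)=\operatorname{fas}(G).\tag{5}$$
Given an order, delete from $G$, for each violated turn $(e,f)$, the arc whose path contains $e$. Every cycle of $G$ yields a cycle of turns, one of which is violated. So the remaining graph is acyclic, and $\operatorname{viol}(\prec)\ge\operatorname{fas}(G)$.

Conversely, take a minimum feedback arc set, and discard one interior turn on the path of each of its arcs. A cycle of remaining turns would give a closed walk in $G$ avoiding that set, so there is none. A topological order then violates only discarded turns. This proves (5).

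**The distribution.** Let $\zeta$ be the largest integer power of $1/2$ with $\zeta\le\gamma m/(16T)$. Let $\lambda$ be the largest integer power of $1/2$ with $\lambda^2\le\zeta/(4Q)$.

Take $X$ uniform on $[0,1]$, and split this interval into $N$ equal cells. Let $\xi$ be independent of $X$ and uniform on $[-\zeta/N,\zeta/N]$. Let $J$ be the index of the cell containing $X+\xi$, after clipping to $[0,1]$. Adjacent cells exchange equal masses, so $J$ is uniform on $[N]$. Given $J=i$, the variable $X$ lies outside cell $i$ with probability at most $\zeta$.

Given $(X,J)$, draw $Y$ from
$$(1-\lambda)\nu_0+\lambda\nu_{e_J},$$
where $\nu_0$ is uniform on $[-1,1]$. Each $\nu_e$ has half its mass on either side of $[-1,1]$, so $\theta(\nu_0,\nu_e)=0$. The pair $(X,Y)$, and $X$ given $J=i$, can be sampled digit by digit in expected polynomial time.

**Smoothness.** Each block $\pm I_j$ has $F_Y$-mass $\lambda2^{-D-1}$. By Lemmas 5 and 6, the survival functions of $\nu_{e_i}$ and $\nu_{e_{i+1}}$ agree outside at most eight blocks. As $x$ increases, the conditional law of $J$ transfers mass from an index to the next at total rate at most $N/(2\zeta)$. Therefore
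$$\int|\eta_y(x)-\eta_y(x')|F_Y(dy)\le\frac N{2\zeta}\cdot\lambda\cdot8\lambda2^{-D-1}|x-x'|=\frac{4Q\lambda^2}\zeta|x-x'|\le|x-x'|.$$
So $P\in\mathcal P(1,1,1)$.

**Decoding.** Given a scoring function $s$, draw independently a point $x_i$ from the law of $X$ given $J=i$, for each $i$. Let $\prec_s$ sort the arcs $e_i$ by increasing $s(x_i)$, breaking ties uniformly at random. Conditioning on $(J,J')$ and using (3), we get
$$\tau(s)=\frac{\lambda^2}{N^2}\sum_{i\ne j}\theta(\nu_{e_i},\nu_{e_j})\,\mathbb E\operatorname{sgn}(s(x_i)-s(x_j))=\frac{\lambda^2}{4N^2}\big(T-2\,\mathbb E\operatorname{viol}(\prec_s)\big).$$

Consider a scoring function that is constant on cells and follows an optimal order in (5). The status of a turn can change only if one of its two points falls outside its own cell. The expected number of violations is thus at most $\operatorname{fas}(G)+2\zeta T\le\operatorname{fas}(G)+\gamma m/8$. It follows that every $s$ satisfies
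$$\mathbb E\operatorname{viol}(\prec_s)-\operatorname{fas}(G)\le\frac{\gamma m}8+\frac{2N^2}{\lambda^2}\big(\tau^*-\tau(s)\big).\tag{6}$$

**The reduction.** Suppose that a learner as in the statement exists, and run it on simulated data with
$$\varepsilon=\frac{\lambda^2\gamma m}{16N^2}.$$
By (5) and (6), the variable $\operatorname{viol}(\prec_{\hat s})-\operatorname{fas}(G)$ is nonnegative and has mean at most $\gamma m/4$. Accept if $\operatorname{viol}(\prec_{\hat s})<k+\gamma m$. When $\operatorname{fas}(G)\le k$, we accept with probability at least $3/4$, by Markov's inequality. When $\operatorname{fas}(G)\ge k+\gamma m$, we never accept.

Finally, $m\le N=O(m\log^2m)$ and $\lambda^{-2}=O(\log^3m)$, so $m\le1/\varepsilon=O(m\log^7m)$. The expected running time is at most $\operatorname{poly}(m)\exp(O(m\log^{7-c_1}m))$. Stopping at twenty times this bound adds at most $1/20$ to the error probability. For $c_1=c_0+7$, this contradicts the Fact. ∎

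### Proof of Theorem 1

**Histograms.** Let $h$ be a power of $1/2$ of order $n^{-1/(2\beta+d)}$. Partition $[0,1]^d$ into $M=h^{-d}$ cubes $A_1,\dots,A_M$, and let $\mathcal S_h$ be the set of scoring functions that are constant on each cube. Define
$$B_{ij}=\mathbb E[\mathbb I\{X\in A_i,X'\in A_j\}\operatorname{sgn}(Y-Y')].$$
If $s\in\mathcal S_h$ takes the value $s_i$ on $A_i$, then $\tau(s)=\sum_{i,j}B_{ij}\operatorname{sgn}(s_i-s_j)$. Let $\hat B$ be the same matrix under the empirical law $P_n$, and let $\|\cdot\|_1$ be the entrywise norm. We show that
$$\max_{\mathcal S_h}\tau\ge\tau^*-4Lh^\beta,\qquad\mathbb E\|\hat B-B\|_1\le C\sqrt{M/n}.\tag{7}$$

For the first bound, note that
$$\theta(x,x')=\mathbb E[\eta_{Y'}(x)+\eta_{Y'-}(x)-1\mid X'=x'].$$
Since $F_Y$ is continuous, (2) gives $\mathbb E|\theta(x,X')-\theta(\tilde x,X')|\le2Lh^\beta$ whenever $x$ and $\tilde x$ lie in the same cube. Obtain $\tilde X$ and $\tilde X'$ by resampling $X$ and $X'$ independently from the law of $X$ conditioned on their cubes. Changing one argument of $\theta$ at a time in (1) yields, for any $s$,
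$$\tau(s)\le\mathbb E[\operatorname{sgn}(s(\tilde X)-s(\tilde X'))\,\theta(X,X')]+4Lh^\beta.$$
The expectation on the right is the mean Kendall $\tau$ of a random element of $\mathcal S_h$, namely the one whose value on each cube is that of $s$ at an independently drawn point of the cube. Pairs in the same cube contribute zero to both quantities. This proves the first bound.

For the second, let $E_i=\sup_I|(P_n-P)(A_i\times I)|$, where $I$ ranges over upper half-lines and $\mathbb R$. Expanding the sign into three indicators gives
$$|\hat B_{ij}-B_{ij}|\le3E_i\,P_n(A_j\times\mathbb R)+3E_j\,P(A_i\times\mathbb R).$$
Hence $\|\hat B-B\|_1\le6\sum_iE_i$. The maximal inequality for a VC class with envelope $\mathbb I\{x\in A_i\}$ [11] gives $\mathbb EE_i\le C\sqrt{\mathbb P\{X\in A_i\}/n}$. The Cauchy–Schwarz inequality completes the proof of (7).

**Assertion 1.** Let $\mathcal C$ consist of all unions of cubes. Then $V=M$, $\mathcal S_0=\mathcal S_h$, and a classification call is a majority vote in each cube.

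Run KRank on the following distribution, which we can sample at will: choose a training point uniformly, and replace its label by its rank plus uniform noise on $(0,1)$. Under this distribution, the Kendall $\tau$ of $s\in\mathcal S_h$ is $\sum_{i,j}\hat B_{ij}\operatorname{sgn}(s_i-s_j)$. The output depends on $x$ only through sets of $\mathcal C$, so it lies in $\mathcal S_h$. With $\delta=1/n$, Theorem 2 and (7) give
$$\mathbb E[\tau^*-\tau(\hat s_n)]\le4Lh^\beta+C\sqrt{M/n}+\varepsilon+2/n.$$
The running time is $\operatorname{poly}(n)\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$. Take $\varepsilon=C\log^3t(n)/t(n)$ with $C$ large. Each of the two factors is then at most $2^{t(n)/2}$ for large $n$, and the assertion follows.

**Assertion 2, statistical term.** This is Assouad's standard argument. Take $X$ uniform, and choose $h$ of the same order as above, with $nh^{2\beta+d}$ a small constant. Let
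$$\phi(x)=\tfrac12\operatorname{dist}_\infty(x,\partial A_i)^\beta\quad\text{for }x\in A_i.$$
For independent uniform signs $\sigma_i$, set $f=1/2+\sigma_i\phi$ on $A_i$. Let $Y$ be a Bernoulli variable with mean $f(X)$, plus independent uniform noise on $(0,1)$. This law satisfies (2), and $\theta(x,x')=f(x)-f(x')$. Hence
$$\tau^*-\tau(s)\ge\mathbb E\big[|\theta(X,X')|\,\mathbb I\{\operatorname{sgn}(s(X)-s(X'))\ne\operatorname{sgn}\theta(X,X')\}\big].$$

Fix $x,x'$ in different cubes. With probability $1/2$ their signs are opposite, and then $|\theta(x,x')|=\phi(x)+\phi(x')$. Given the other signs, the two opposite configurations yield sample laws at Kullback–Leibler divergence $O(nh^{2\beta+d})\le1/2$. By Pinsker's inequality, any learner errs on this pair with average probability at least $1/4$. Integrating over $(x,x')$ bounds the average excess risk below by a constant multiple of $h^\beta$, for all large $n$.

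**Assertion 2, computational term.** Let $c=c_1+2$. Suppose that, for all large $n$, a learner running in time $2^{t(n)}$ has expected excess risk at most $1/(t(n)\log^ct(n))$ on all laws in $\mathcal P$ with $X$ uniform. After adding independent uniform coordinates, it applies to the laws of Theorem 3.

Given a small $\varepsilon$, put $u=\varepsilon^{-1}\log^{-c_1-1}(1/\varepsilon)$, and let $n$ be the first integer with $t(n)\ge u$. Then $t(n)\le2u$ and $n\le2^{O(u)}$. Finding $n$ and running the learner take time
$$2^{O(u)}\le\exp(\varepsilon^{-1}\log^{-c_1}(1/\varepsilon)),$$
and the expected excess risk is at most $1/(u\log^cu)\le\varepsilon$. This contradicts Theorem 3.

So the computational lower bound holds for infinitely many $n$, while the statistical one holds for all large $n$. Their maximum is at least half their sum. ∎

### Proof of Proposition 1

We keep the histogram notation. For a strict order $s$ of the cubes, put
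$$\Lambda_B(s)=\|B\|_1-\sum_{i,j}B_{ij}\operatorname{sgn}(s_i-s_j)=4\sum_{i,j:\,s_i<s_j}\max(B_{ij},0).$$
Minimizing $\Lambda_{\hat B}$ is a weighted feedback arc set problem on $M$ vertices. By [9], it can be approximated in polynomial time within a factor $\rho=O(\log M\log\log M)$. Let $\hat s_n$ be the resulting order, and write $\alpha=\|\hat B-B\|_1$, so that $|\Lambda_B-\Lambda_{\hat B}|\le2\alpha$.

Breaking ties at random shows that $\max_{\mathcal S_h}\tau$ is attained by a strict order. Since $\|B\|_1\le\mathbb E|\theta(X,X')|$, the first bound in (7) gives
$$\min\Lambda_B\le\kappa(P)+4Lh^\beta,\qquad\tau^*\le\|B\|_1+4Lh^\beta.$$
Therefore
$$\tau^*-\tau(\hat s_n)\le4Lh^\beta+\Lambda_B(\hat s_n)\le4Lh^\beta+2\alpha+\rho\big(\kappa(P)+4Lh^\beta+2\alpha\big).$$
Take expectations and apply the second bound in (7). ∎
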